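# How Fast Can MOON's Task Weights Move? Sharp Limits for Orthonormalized Multi-Objective Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

MOON trains several tasks by orthonormalizing a momentum average of weighted gradients, and it adapts the weights by scoring each task against the resulting direction. Its rates, $O(T^{-1/2})$ with exact gradients and $O(T^{-1/4})$ with stochastic ones, are proved only for a weight step size $\beta=O(1/T)$. We determine how far this restriction can be relaxed. Our setting is two smooth non-convex tasks, constant hyperparameters with $\beta\le1$, exact polar factors, and the averaged Pareto-stationarity measure.

With exact gradients, fixed momentum and logit decay at most $1/(2\beta)$, the best worst-case error is $\Theta(T^{-1/2}+\beta)$. With a fixed noise level no smaller than the gradient bound and bounded logit decay, it is $\Theta((1/T+\beta)^{1/4})$, even after tuning the learning rate and momentum. The stochastic restriction is therefore necessary. The cause is that one minibatch supplies both the direction and the scores, which lets unbiased noise dictate the weights.

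The lower bound extends to every deterministic score-based weight rule with small interval regret. Making both the stationarity error and the regret per step at most $\epsilon$ takes $\Theta(\epsilon^{-5})$ steps, whereas $O(\epsilon^{-4})$ suffice if the direction is delayed by one step.

## 1 Introduction

Multi-objective optimization (MOO) methods for multi-task learning adjust the task weights as conflicts arise during training (Sener and Koltun, 2018; Liu et al., 2023). MOON (Zhou et al., 2026) joins this idea to the orthonormalized updates of Muon (Jordan et al., 2024). It steps along the polar factor of a momentum matrix, scores each task by how much the step helps it, and shifts weight toward tasks with low scores.

The convergence theorems for MOON take the weight step size $\beta$ of order $1/T$. The weights then travel only a bounded total distance during training. The proofs use nothing about the scores except their size, so they would apply equally to weights moved by an adversary. One would expect an analysis that uses the meaning of the scores to allow much faster adaptation.

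Later work supports this expectation. Chayti et al. (2026) obtain the same rates for a closely related method, with $\beta\asymp T^{-1/2}$ for exact gradients without momentum and $\beta\asymp T^{-3/4}$ for stochastic gradients. Their stochastic method orthonormalizes the *previous* momentum matrix. These upper bounds leave open whether the delay is needed, and how large $\beta$ can be for MOON itself.

We show that the expectation is right for exact gradients and wrong for stochastic ones. The noise of two tasks can almost cancel in the weighted gradient. Orthonormalization enlarges the remainder to unit size, and the scores then pick up the uncancelled noise with a predictable sign. In the worst case the weights are in fact moved by an adversary, whatever the momentum.

Our contributions, for two tasks, constant hyperparameters and the averaged stationarity measure, are as follows. **(1)** For exact gradients, fixed momentum and logit decay at most $1/(2\beta)$, MOON keeps its rate if and only if $\beta=O(T^{-1/2})$. **(2)** For noise at least as large as the gradient bound, we determine the optimally tuned error of MOON up to absolute constants. With bounded logit decay, the rate $T^{-1/4}$ holds if and only if $\beta=O(1/T)$. **(3)** Under the same noise condition, we prove a lower bound for all deterministic rules driven by these scores in terms of their interval regret. It is tight for regret between $2\sqrt T$ and $T$, and it separates the undelayed update from the delayed one by a polynomial factor.

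## 2 Background

**Multi-Objective Optimization.** The parameter is $\Theta\in\mathbb R^{p\times q}$, with $r=\min\{p,q\}\ge3$. We write $\|\cdot\|_{S_1}$, $\|\cdot\|_{S_\infty}$ and $\|\cdot\|_F$ for the nuclear, spectral and Frobenius norms. An *instance* has objectives $\ell^1,\dots,\ell^m$ that satisfy, for all $\Theta$ and $\Theta'$,

$$
|\ell^i(\Theta)|\le1,\qquad \|\nabla\ell^i(\Theta)\|_{S_1}\le1,\qquad \|\nabla\ell^i(\Theta)-\nabla\ell^i(\Theta')\|_{S_1}\le\|\Theta-\Theta'\|_{S_\infty}. \tag{1}
$$

It also has an unbiased oracle $g^i(\Theta;\zeta)$ with $\mathbb E\|g^i(\Theta;\zeta)-\nabla\ell^i(\Theta)\|_F^2\le\sigma^2$, queried with i.i.d. samples $\zeta_t$. Such instances meet the assumptions of Zhou et al. (2026) with $L=B=H=1$. The noise level in nuclear norm is

$$\nu=\sqrt r\,\sigma .$$

Pareto stationarity is measured by $\mathcal G(\Theta)=\min_{z\in\Delta_m}\|\sum_i z_i\nabla\ell^i(\Theta)\|_{S_1}$, where $\Delta_m$ is the probability simplex.

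**Orthonormalized Updates.** Let $\operatorname{Polar}(M)=UV^\top$ for a compact SVD $M=U\Sigma V^\top$, and let $\operatorname{Polar}(0)=0$. Fix $\alpha>0$ and $\mu\in(0,1]$. Starting from $\Theta_1=M_0=0$ and writing $g^i_t=g^i(\Theta_t;\zeta_t)$, the iteration is

$$
\begin{gathered}
M_t=(1-\mu)M_{t-1}+\mu\sum_i z_{i,t}\,g_t^i,\qquad W_t=\operatorname{Polar}(M_t),\\
\Theta_{t+1}=\Theta_t-\alpha W_t,\qquad \delta_{i,t}=\langle g_t^i,W_t\rangle .
\end{gathered}\tag{2}
$$

We call $\delta_t\in\mathbb R^m$ the *scores*. A *weight rule* is a deterministic map from $\delta_1,\dots,\delta_{t-1}$ to $z_t\in\Delta_m$. MOON uses the rule

$$
z_t=\operatorname{Softmax}(\xi_t),\qquad \xi_{t+1}=\xi_t-\beta(\delta_t+\gamma\xi_t),\qquad \xi_1=0, \tag{3}
$$

with weight step size $\beta>0$ and logit decay $0\le\gamma<1/\beta$. We read $\nu/0$ as $\infty$.

For a given rule and hyperparameters, the *worst-case error* is

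$$
\mathcal E=\sup_{\text{instances}}\ \frac1T\sum_{t=1}^T\mathbb E\,\mathcal G(\Theta_t)\le1 .
$$

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, as does $\asymp$ in formal statements.

## 3 Limits on the Motion of the Task Weights

For two tasks, define the *weight gap* $s_t=z_{1,t}-z_{2,t}$ and the *score gap* $d_t=\delta_{1,t}-\delta_{2,t}$. We first show that noise on a block where both losses are flat can shift the score gap by a prescribed amount. Let $J=\operatorname{diag}(0,0,1,\dots,1)/(r-2)\in\mathbb R^{p\times q}$.

**Proposition 1 (Forged Scores).** *Let $m=2$ and $\sigma>0$, and suppose the true gradients are supported on the first two diagonal entries. Let $\zeta_t$ be independent uniform signs, and let $h_t\in[-3\nu/8,3\nu/8]$ be chosen before $\zeta_t$. For $t\le T$, put $a_t=2^{t-T}\nu/8$ and*

$$
g_t^i=\nabla\ell^i(\Theta_t)+\zeta_t\,c_{i,t}J,\qquad c_{1,t}=a_t+z_{2,t}h_t,\qquad c_{2,t}=a_t-z_{1,t}h_t . \tag{4}
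$$

*The noise has conditional mean zero and Frobenius norm at most $\sigma$. For every $\mu$ and every outcome of the signs,*

$$\delta_{i,t}=\langle\nabla\ell^i(\Theta_t),W_t\rangle+c_{i,t}.$$

*In particular, the noise adds exactly $h_t$ to the score gap.*

*Proof.* We have $|c_{i,t}|\le\nu/2\le\sigma\sqrt{r-2}=\sigma/\|J\|_F$. Since $\sum_i z_{i,t}c_{i,t}=a_t$, the last block of $M_t$ is $\mu\sum_{j\le t}(1-\mu)^{t-j}\zeta_ja_jJ$. Its sign is $\zeta_t$, because $a_t>\sum_{j<t}a_j$. Hence $\langle J,W_t\rangle=\zeta_t$, and the noise contributes $\zeta_t^2c_{i,t}=c_{i,t}$ to the score. ∎

An oracle that controls the score gap also controls any rule that responds to it.

**Definition 1.** Let $\kappa\in(0,1]$ and let $n\ge1$ be an integer. A two-task rule is *$(\kappa,n)$-steerable* if there is a strategy that picks each gap $d_t\in[-\nu/4,\nu/4]$ from the past and a command $\omega_t\in\{\pm1\}$, with the following effect. For all commands and all scores in $[-\nu,\nu]^2$ having the chosen gaps:

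1. $|s_t|\le2\kappa$ for all $t\le T$.
2. On each interval with constant command $\omega$, at most $n$ steps have $\omega s_t<\kappa$.

**Proposition 2 (Cost of Steerability).** *Let $\nu\ge1$ and $\alpha\le1$. For every $\mu$ and $T$, a $(\kappa,n)$-steerable rule has $\mathcal E\gtrsim\kappa/\max\{1,\alpha n\}$.*

Appendix A.2 gives the proof. The two losses are periodic in one coordinate. They descend together on half of each period and take turns climbing on the rest. Before each climb, the oracle moves weight to the task that is descending. The iterate thus keeps advancing and repeatedly enters stretches that are not Pareto stationary.

### 3.1 Convergence Analysis

Both convergence bounds of Zhou et al. (2026) contain a term proportional to $\beta/\alpha$, which is what forces $\beta=O(1/T)$. With exact gradients, that term can be removed.

**Theorem 1 (Exact Gradients).** *Let $\sigma=0$. For every $m$, MOON satisfies*

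$$
\mathcal E\le\frac{2}{\alpha T}+\frac{3\alpha}{2\mu}+\frac1{\mu T}+2\beta .
$$

*If $m=2$ and $\beta\gamma\le1/2$, then $\mathcal E\gtrsim T^{-1/2}+\mu\min\{1,\beta\}$ for every $\alpha$.*

See Appendix A.3 for the proof. For fixed $\mu$ and $\beta\gamma\le1/2$, the rate $T^{-1/2}$ is attainable exactly when $\beta=O(T^{-1/2})$. A constant $\beta$ leaves an error that no choice of $\alpha$ removes.

With stochastic gradients, the $\beta/\alpha$ term is necessary.

**Theorem 2 (Stochastic Gradients).** *Let $m=2$ and $\nu\ge1$. For every $\alpha$, $\mu$ and $T$, MOON satisfies*

$$
\mathcal E\gtrsim\min\Big\{1,\ \frac{\nu\beta}{\alpha},\ \frac{\nu}{\gamma}\Big\}. \tag{5}
$$

*With the best learning rate and momentum,*

$$
\inf_{\alpha,\mu}\mathcal E\ \asymp\ \min\Big\{1,\ \Big(\frac{\nu^2}{T}\Big)^{1/4}+\min\Big\{(\nu^3\beta)^{1/4},\ \frac{\nu}{\gamma}\Big\}\Big\}. \tag{6}
$$

See Appendix A.4 for the proof. For fixed $\nu$, MOON can attain the rate $T^{-1/4}$ if and only if

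$$\min\{\beta T,\ T^{1/4}/\gamma\}=O(1).$$

Either the weights travel a bounded expected distance over the whole run, or the decay holds them within expected distance $O(T^{-1/4})$ of uniform.

**Remark: Comparison with a delayed direction.** Fix $\nu$ and $\gamma$, and take $\beta\asymp T^{-3/4}$. The delayed method of Chayti et al. (2026) converges at rate $T^{-1/4}$ with such a weight step. MOON with its prescribed learning rate $\alpha\asymp T^{-3/4}$ has error $\Omega(1)$ by (5). Retuning $\alpha$ and $\mu$ improves this only to $\Theta(T^{-3/16})$.

### 3.2 Other Weight Rules

The obstruction is not specific to the softmax. Say that a rule has *interval regret $R$* if, for all scores in $[-\nu,\nu]^2$ and all intervals $I\subseteq\{1,\dots,T\}$,

$$
\sum_{t\in I}z_t^\top\delta_t-\min_i\sum_{t\in I}\delta_{i,t}\le\nu R .
$$

Roughly, $R$ is the number of steps the rule needs to react to a neglected task. Fixed weights have $R\asymp T$.

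**Theorem 3 (Adaptivity versus Stationarity).** *Let $m=2$, $\nu\ge1$ and $R\ge1$.*

1. *Every rule with interval regret $R$ has $\mathcal E\gtrsim\min\{1,(\nu^2/R)^{1/4}\}$, for all $\alpha$ and $\mu$.*
2. *If $2\sqrt T\le R\le T$, a projected-gradient rule has interval regret $R$ and, for suitable $\alpha$ and $\mu$, has $\mathcal E\lesssim(\nu^2/R)^{1/4}$.*
3. *If (2) is changed to $W_t=\operatorname{Polar}(M_{t-1})$, the same rule has $\mathcal E\lesssim(\nu^2/T)^{1/4}+(\nu^2/R)^{1/3}$ for suitable $\alpha$ and $\mu$.*

See Appendix A.5 for the proof. For small $\epsilon$, achieving both $\mathcal E\le\epsilon$ and $R\le\epsilon T$ under iteration (2) therefore takes $T\asymp\nu^2\epsilon^{-5}$ steps. With the delay, $O(\nu^2\epsilon^{-4})$ steps suffice. Part 3 adapts the argument of Chayti et al. to projected weights, so that both sides of the comparison use the same rule.

## 4 Related Work

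**Multi-objective Optimization.** Weights computed from noisy gradients give biased directions (Liu and Vicente, 2021), which can prevent convergence (Zhou et al., 2022). Remedies include averaging the weights (Zhou et al., 2022), tracking each gradient (Fernando et al., 2023), and drawing independent samples (Chen et al., 2023). Our obstruction is different. MOON fixes its weights before it draws the sample, so its weighted gradient is unbiased. The bias lies in the scores, and in the worst case momentum does not reduce it.

The closest results are the upper bounds of Zhou et al. (2026) and of Chayti et al. (2026, Theorems 4.4 and 4.9). The latter authors prove a bound of the form in Theorem 1 without momentum, and they introduce the delay to decorrelate the direction from the minibatch. We add momentum to the deterministic bound and show that the undelayed stochastic update is polynomially slower. We know of no earlier lower bound in terms of the weight step size for these methods.

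**Optimization for matrix-valued parameters.** The exponent $1/4$ is optimal for one Euclidean objective (Arjevani et al., 2023). Lower bounds for Muon and for nuclear-norm stationarity appear in Hübler et al. (2026) and Tao et al. (2026). We claim no novelty for the terms $T^{-1/2}$ and $T^{-1/4}$ in our bounds. The new part is the dependence on $\beta$, $\gamma$ and $R$.

Our proofs borrow several devices:

- Diagonal instances reduce Muon to sign descent (Parshakova et al., 2026), whose constant-step iterates lie on a lattice (Gonon et al., 2026).
- Stalling sign descent by moving two coordinates together comes from Karimireddy et al. (2019).
- The rarely informative oracle in Lemma 1 follows Arjevani et al. (2023).
- Lemma 2 is the analysis of Zhou et al. (2026), in the style of Cutkosky and Mehta (2020), with a comparison sequence added.
- Interval regret was studied by Hazan and Seshadhri (2009), and our projected rule is that of Zinkevich (2003).

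## 5 Conclusion

For two tasks and under the conditions of Theorems 1 and 2, the weight step size in MOON's deterministic theorem can grow from $1/T$ to $T^{-1/2}$ and no further. In the stochastic theorem it cannot grow unless the decay keeps the weights nearly uniform. The same obstruction applies to every deterministic rule with small interval regret on same-minibatch scores. Computing the direction before drawing the minibatch gives a polynomially better trade-off.

# Appendix

## A Missing Proofs

### A.1 Preliminary Lemmas

If all oracle outputs are diagonal, then $W_t$ is the entrywise sign of $M_t$, with $\operatorname{sign}0=0$. We write $u$ for the uniform weights and $L=(\ell^1,\dots,\ell^m)^\top$. By (1) and $\|W_t\|_{S_\infty}\le1$,

$$
\alpha\langle\nabla\ell^i(\Theta_t),W_t\rangle\le\ell^i(\Theta_t)-\ell^i(\Theta_{t+1})+\alpha^2/2. \tag{7}
$$

For two tasks, $\|z-z'\|_1=|s-s'|$. In terms of $\lambda_t=\xi_{1,t}-\xi_{2,t}$, rule (3) becomes

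$$
s_t=\tanh(\lambda_t/2),\qquad \lambda_{t+1}=(1-\beta\gamma)\lambda_t-\beta d_t,\qquad\lambda_1=0. \tag{8}
$$

**Lemma 1.** *For every weight rule and all $\alpha,\mu,T$:*

- *(a) $\mathcal E\gtrsim\min\{1,1/(\alpha T)\}$.*
- *(b) $\mathcal E\gtrsim\min\{1,\alpha\}$.*
- *(c) If $\nu\ge1$, then $\mathcal E\gtrsim\min\{1,(\nu^2\alpha)^{1/3}\}$.*

*Proof.* Give every task the same oracle and the same loss $f(x)$, where $x=\frac1r\sum_j\Theta_{jj}$ and $|f|,|f'|,|f''|\le1$. Then (1) holds and the weights have no effect. The gradient is $f'(x)I/r$, where $I$ is the rectangular identity, so $\mathcal G=|f'(x)|$. An unbiased estimate of $f'$ with variance at most $\nu^2$ gives an admissible oracle. Each step changes $x$ by $0$ or $\pm\alpha$.

(a) Use exact gradients of $f(x)=\sin(x/D)$, with $D=\max\{1,\alpha T\}$. Then $|x_t|\le D$, so $f'(x_t)\ge\cos(1)/D$.

(b) Use exact gradients of $f(x)=k^{-2}\sin(kx)$, with $k=2\pi\lceil\alpha\rceil/\alpha$. On $\alpha\mathbb Z$ we have $f'=1/k\ge\min\{1,\alpha\}/(4\pi)$.

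(c) By (b), we may assume $\alpha\le1$. Put $e=\min\{1,(\nu^2\alpha)^{1/3}\}\ge\alpha$ and $n=\lceil e/\alpha\rceil\le2e/\alpha$. If $T<2n$, then $\alpha T\le4$ and (a) suffices. Otherwise, let

$$
f(x)=\frac{e\alpha n}{8\pi}\sin\frac{\pi x}{\alpha n},\qquad g(x;\zeta)=-\frac e8+4n\zeta\Big(f'(x)+\frac e8\Big),
$$

where $\zeta$ is Bernoulli with mean $1/(4n)$. The estimate is unbiased, and its variance is at most $ne^2/4\le e^3/(2\alpha)\le\nu^2$.

In a window of $2n$ steps, all samples are zero with probability at least $1/2$. On this event, once the momentum is nonpositive, it is strictly negative for the rest of the window. The window therefore contains $n$ consecutive steps in one direction, and these visit $n$ consecutive points of $\alpha\mathbb Z$. Over any $n$ consecutive integers,

$$\sum_j|\cos(\pi j/n)|\ge\sum_j\cos^2(\pi j/n)\ge n/2 .$$

So the window contributes at least $en/16$ to $\sum_t\mathcal G(\Theta_t)$. There are at least $T/(4n)$ disjoint windows, which gives $\mathcal E\ge e/128$. ∎

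We will combine part (c) with the following inequality, valid for all $\tau>0$:

$$
\max\{(\nu^2\alpha)^{1/3},\ \tau/\alpha\}\ge(\nu^2\alpha)^{1/4}(\tau/\alpha)^{1/4}=(\nu^2\tau)^{1/4}. \tag{9}
$$

**Lemma 2.** *Let $\nu\ge1$. Suppose that for every instance and all $\alpha,\mu$ there are random $y_t\in\Delta_m$ with $\mathbb E\|y_{t+1}-y_t\|_1\le v$ and $\mathbb E\|z_t-y_t\|_1\le w$. Then*

$$
\inf_{\alpha,\mu}\mathcal E\le9\big(\nu^2(1/T+v)\big)^{1/4}+2w .
$$

*Proof.* Let $Y_t=\sum_iy_{i,t}\nabla\ell^i(\Theta_t)$. The input to the momentum at step $j$ is the sum of three terms:

- $Y_j$, which satisfies $\mathbb E\|Y_j-Y_t\|_{S_1}\le(t-j)(\alpha+v)$ for $j\le t$;
- a weight mismatch, of expected nuclear norm at most $w$;
- a martingale difference, of expected squared Frobenius norm at most $\sigma^2$.

Unroll the momentum and apply $\|\cdot\|_{S_1}\le\sqrt r\|\cdot\|_F$ to the accumulated noise. For both $M=M_t$ and $M=M_{t-1}$, this gives

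$$
\mathbb E\|M-Y_t\|_{S_1}\le(1-\mu)^{t-1}+\frac{\alpha+v}{\mu}+w+\sqrt\mu\,\nu .
$$

Norm duality gives $\langle Y_t,\operatorname{Polar}(M)\rangle\ge\|Y_t\|_{S_1}-2\|M-Y_t\|_{S_1}$. Since $\mathcal G(\Theta_t)\le\|Y_t\|_{S_1}$, we obtain, with or without the delay,

$$
\frac1T\sum_t\mathbb E\,\mathcal G(\Theta_t)\le\frac1T\sum_t\mathbb E\langle Y_t,W_t\rangle+2\Big(\frac1{\mu T}+\frac{\alpha+v}\mu+w+\sqrt\mu\,\nu\Big). \tag{10}
$$

Summation by parts gives

$$\mathbb E\sum_ty_t^\top\big(L(\Theta_t)-L(\Theta_{t+1})\big)\le2+Tv .$$

By (7), the first term on the right of (10) is thus at most $2/(\alpha T)+v/\alpha+\alpha/2$.

Let $e=(\nu^2(1/T+v))^{1/4}$. The claim is trivial if $e>1$. Otherwise, choose

$$
\mu=e^2/\nu^2,\qquad\alpha=e^3/\nu^2. \tag{11}
$$

The total is at most $2e+e/2+2(e^2+2e+w)\le9e+2w$. ∎

### A.2 Proof of Proposition 2

**The objectives.** Set

$$
N=4\lceil\max\{13n,1/\alpha\}\rceil,\qquad D=\alpha N,\qquad\varepsilon=\frac{\kappa}{16D}.
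$$

Then $4\le D\le56\max\{1,\alpha n\}$ and $\varepsilon/\kappa\le1/64$. Let $b(y)=\max\{0,1-4|y-\frac12|\}$. This tent is supported on $[\frac14,\frac34]$ and has integral $\frac14$.

Define $f_1,f_2$ by $f_i(0)=0$ and, for $x/D\in[k,k+1]$ with $k\in\mathbb Z$,

$$
f_i'(x)=\varepsilon\Big[-1+4\Big(1+\frac{(-1)^{i+k}}{\kappa}\Big)\,b\Big(\frac xD-k\Big)\Big].
$$

The derivative integrates to zero over two consecutive cells, so $f_i$ has period $2D$. We also have

$$
|f_i'|\le\frac{9\varepsilon}\kappa\le\frac9{64},\qquad |f_i|\le\frac9{16},\qquad \operatorname{Lip}(f_i')\le\frac{32\varepsilon}{\kappa D}\le\frac18,\qquad|f_1'-f_2'|\le\frac18 .
$$

Therefore the objectives

$$\ell^i(\Theta)=f_i(\Theta_{11})-\tfrac18\arctan\Theta_{22}$$

satisfy (1), and their gradients have nuclear norm below $1/2$. Write $x_t=(\Theta_t)_{11}$.

**The oracle.** We use noise of the form (4), which leaves the first two diagonal entries untouched. Both losses strictly decrease in $\Theta_{22}$, so $(\Theta_t)_{22}=\alpha(t-1)$.

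Say that step $t$ belongs to *stage $k$* if $\lfloor\max_{j\le t}x_j/D\rfloor=k$. Issue the command $\omega_t=(-1)^k$ in stage $k$. Let $d_t$ be the gap requested by the steering strategy, and set

$$
h_t=d_t-\langle\nabla\ell^1(\Theta_t)-\nabla\ell^2(\Theta_t),W_t\rangle .
$$

The inner product involves only $(W_t)_{11}$, which is determined before $\zeta_t$. Moreover, $|h_t|\le\nu/4+1/8\le3\nu/8$. By Proposition 1, the scores have gap $d_t$ and lie in $[-\nu,\nu]^2$.

By induction on $t$, none of $x_t$, $z_t$, $h_t$ and $\delta_t$ depends on the samples. The coefficients $c_{i,t}$ are therefore fixed numbers. Define

$$g^i(\Theta;\zeta)=\nabla\ell^i(\Theta)+\zeta c_{i,t}J\quad\text{if }\Theta_{22}=\alpha(t-1)\text{ for some }1\le t\le T,$$

and use exact gradients elsewhere. This is an admissible oracle with i.i.d. samples $\zeta\in\{\pm1\}$, and it produces the run just described.

**The trajectory.** Let $F_t=\sum_iz_{i,t}f_i'(x_t)$ and $S_t=(M_t)_{11}/\mu$. Then

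$$S_t=(1-\mu)S_{t-1}+F_t,\qquad x_{t+1}=x_t-\alpha\operatorname{sign}S_t .$$

Stage $k$ starts at $x=kD$, and the preceding value of $S$ is nonpositive. Call a step of this stage *bad* if $(-1)^ks_t<\kappa$. There are at most $n$ bad steps.

As long as $x_t\ge(k-\frac14)D$ in this stage,

$$
F_t=\varepsilon\Big[-1+4\Big(1-\frac{(-1)^ks_t}\kappa\Big)b\Big(\frac{x_t}D-k\Big)\Big]\le-\varepsilon+12\varepsilon\,\mathbf 1[t\text{ is bad}],
$$

where we used $|s_t|\le2\kappa$. Writing $S^+=\max\{S,0\}$, we obtain

$$
S_t^++\varepsilon\,\mathbf 1[S_t\ge0]\le S_{t-1}^++12\varepsilon\,\mathbf 1[t\text{ is bad}].
$$

Summing from the start of the stage shows that at most $12n$ steps fail to move forward. Since $12n<N/4$, the iterate never falls below $(k-\frac14)D$, so the estimate holds throughout the stage. The stage thus lasts at most $N+24n\le3N/2$ steps.

The first $N/4$ iterates of a stage satisfy $|x_t-kD|\le D/4$. There $f_1'=f_2'=-\varepsilon$, and hence $\mathcal G(\Theta_t)\ge\varepsilon$. These iterates make up at least one sixth of every stage, including a stage cut short at time $T$. Consequently,

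$$
\mathcal E\ge\frac\varepsilon6=\frac{\kappa}{96D}\gtrsim\frac{\kappa}{\max\{1,\alpha n\}}.\qquad∎
$$

### A.3 Convergence Analysis for Exact Gradients

We prove Theorem 1.

**Upper bound.** We have $\|\delta_t\|_\infty\le1$, and induction in (3) gives $\|\gamma\xi_t\|_\infty\le1$. Let

$$\Phi(\xi)=\log\Big(\frac1m\sum_i\exp\xi_i\Big)-u^\top\xi .$$

This function is convex and nonnegative, with $\Phi(0)=0$ and $\nabla\Phi(\xi_t)=z_t-u$. In particular, $(z_t-u)^\top\xi_t\ge0$. Its Hessian satisfies $y^\top\nabla^2\Phi\,y\le\|y\|_\infty^2$, so

$$\Phi(\xi_{t+1})\le\Phi(\xi_t)-\beta(z_t-u)^\top\delta_t+2\beta^2 .$$

Summing and applying (7) to the average loss gives

$$
\sum_tz_t^\top\delta_t\le\sum_tu^\top\delta_t+2\beta T\le\frac2\alpha+\frac{\alpha T}2+2\beta T .
$$

Next,

$$\|M_t\|_{S_1}=\langle M_t,W_t\rangle\le(1-\mu)\|M_{t-1}\|_{S_1}+\mu\,z_t^\top\delta_t,$$

which sums to $\sum_t\|M_t\|_{S_1}\le\sum_tz_t^\top\delta_t$.

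Finally, replace every $\nabla\ell^i(\Theta_j)$ in the unrolled sum for $M_t$ by $\nabla\ell^i(\Theta_t)$. This changes $M_t$ by at most $\alpha/\mu$ in nuclear norm. The result is $1-(1-\mu)^t$ times a convex combination of the current gradients, so

$$\mathcal G(\Theta_t)\le\|M_t\|_{S_1}+\alpha/\mu+(1-\mu)^t .$$

Averaging over $t$ proves the bound.

**Lower bound.** Parts (a) and (b) of Lemma 1 give $\mathcal E\gtrsim T^{-1/2}$, and part (b) settles the case $\alpha>1$. Assume $\alpha\le1$. Choose $A_1,A_2$ with

$$A_1+A_2=\frac16,\qquad A_1-A_2=\frac1{6(2-\beta\gamma)}.$$

Since $\beta\gamma\le1/2$, we have $A_1\ge A_2\ge1/36$. Put

$$\lambda^*=2\beta(A_1-A_2),\qquad s^*=\tanh(\lambda^*/2),\qquad\varepsilon=\mu s^*/5 .$$

Let $\psi$ be the identity on $[-2,2]$, with $|\psi|\le3$, $|\psi'|\le1$ and $\operatorname{Lip}(\psi')\le1$. Define

$$
\begin{aligned}
\ell^1&=A_1(1+\varepsilon)\psi(\Theta_{11})+A_2(1-\varepsilon)\psi(\Theta_{22}),\\
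\ell^2&=A_1(-1+\varepsilon)\psi(\Theta_{11})+A_2(-1-\varepsilon)\psi(\Theta_{22}).
\end{aligned}
$$

These objectives satisfy (1). We list only the first two diagonal entries of each matrix. While both parameters lie in $[-2,2]$, the weighted gradient is $(A_1(s+\varepsilon),\,A_2(s-\varepsilon))$. Hence $\mathcal G=2A_2\varepsilon$, and a direction $(w_1,w_2)$ has score gap $2(A_1w_1+A_2w_2)$.

At $t=1$ we have $s_1=0$ and $W_1=(1,-1)$, so $\lambda_2=-\lambda^*$. We claim that for all $t\ge2$,

$$\lambda_t=(-1)^{t+1}\lambda^*,\qquad W_t=(-1)^{t+1}(1,1).$$

Suppose the claim holds before step $t$ and that $\lambda_t$ has the stated value. Then $M_t=(A_1(\bar s_t+\varepsilon\pi_t),\,A_2(\bar s_t-\varepsilon\pi_t))$, where

$$
\pi_t=1-(1-\mu)^t,\qquad\bar s_t=(-1)^{t+1}\mu s^*\,\frac{1-(\mu-1)^{t-1}}{2-\mu}.
$$

Since $\pi_t\le2\pi_{t-1}$, we have $|\bar s_t|\ge\mu s^*\pi_t/4>\varepsilon\pi_t$. This gives the claimed $W_t$, and so $d_t=(-1)^{t+1}/3$. Because $(2-\beta\gamma)\lambda^*=\beta/3$, equation (8) gives $\lambda_{t+1}=-\lambda_t$.

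From $t=2$ onward, the iterates alternate between $(-\alpha,\alpha)$ and $(0,2\alpha)$. They stay in the linear region, which completes the induction. At every step,

$$\mathcal G(\Theta_t)=2A_2\varepsilon\ge\frac{\mu}{90}\tanh\frac\beta{12}\gtrsim\mu\min\{1,\beta\}.\qquad∎$$

### A.4 Convergence Analysis for Stochastic Gradients

**Lemma 3.** *Let $\lambda^*=\min\{1,\nu/(8\gamma)\}$. MOON's rule is $(\kappa,n)$-steerable with*

$$\kappa=\tanh(\lambda^*/2)\ge\lambda^*/3,\qquad n=\lceil16\lambda^*/(\beta\nu)\rceil .$$

*The exceptional steps of an interval are among its first $n$.*

*Proof.* At each step, move $\lambda_t$ toward $\omega_t\lambda^*$ by $\beta\nu/8$, stopping at the target. By (8), this requires the gap $d_t=-\gamma\lambda_t-(\lambda_{t+1}-\lambda_t)/\beta$. Since $|\lambda_t|\le\lambda^*$, we have $|d_t|\le\nu/4$ and $|s_t|\le\kappa$. The target is reached within $n$ updates. ∎

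We can now prove Theorem 2.

**Lower bounds.** For $\alpha>1$, inequality (5) follows from Lemma 1(b). For $\alpha\le1$, Proposition 2 and Lemma 3 give

$$
\mathcal E\gtrsim\frac{\lambda^*}{1+16\alpha\lambda^*/(\beta\nu)}\gtrsim\min\Big\{1,\frac\nu\gamma,\frac{\nu\beta}\alpha\Big\},
$$

which is (5).

Combining (5) with Lemma 1(c) and with (9) for $\tau=\nu\beta$ gives

$$\mathcal E\gtrsim\min\{1,\ \nu/\gamma,\ (\nu^3\beta)^{1/4}\}.$$

Parts (a) and (c) of Lemma 1, with (9) for $\tau=1/T$, give $\mathcal E\gtrsim\min\{1,(\nu^2/T)^{1/4}\}$. Together these prove the lower bound in (6).

**Upper bound.** Since $|d_t|\le\|g_t^1\|_{S_1}+\|g_t^2\|_{S_1}$, every rule satisfies

$$
(\mathbb E\,d_t^2)^{1/2}\le2+2\nu\le4\nu. \tag{12}
$$

By (8) and induction, $\gamma\,\mathbb E|\lambda_t|\le4\nu$. It follows that $\mathbb E|s_{t+1}-s_t|\le4\beta\nu$ and $\mathbb E|s_t|\le2\nu/\gamma$.

Apply Lemma 2 twice. With $y_t=z_t$, take $v=4\beta\nu$ and $w=0$. With $y_t=u$, take $v=0$ and $w=2\nu/\gamma$. The smaller of the two bounds, together with $\mathcal E\le1$, gives (6). ∎

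### A.5 Proof of Theorem 3

**Part 1.** Answer the command $\omega$ with the gap $d_t=-\omega\nu/4$. On an interval $I$ with constant command, the regret equals $\frac\nu8\sum_{t\in I}(1-\omega s_t)$. At most $16R$ of its steps can therefore have $\omega s_t<1/2$. The rule is thus $(1/2,\lceil16R\rceil)$-steerable.

Proposition 2, together with Lemma 1(b) when $\alpha>1$, gives $\mathcal E\gtrsim\min\{1,1/(\alpha R)\}$. Now apply Lemma 1(c) and (9) with $\tau=1/R$.

**Part 2.** Let $s_1=0$ and $\eta=2/(\nu R)$, and let $s_{t+1}$ be the projection of $s_t-\eta d_t$ onto $[-1,1]$. For any $s\in[-1,1]$,

$$
\tfrac12(s_t-s)d_t\le\frac{(s_t-s)^2-(s_{t+1}-s)^2}{4\eta}+\frac{\eta d_t^2}4. \tag{13}
$$

Sum over an interval, with $s=\pm1$ and $|d_t|\le2\nu$. The regret is at most $1/\eta+\eta\nu^2T$, which is at most $\nu R$ when $R\ge2\sqrt T$.

By (12), $\mathbb E|s_{t+1}-s_t|\le8/R$. Since $R\le T$, Lemma 2 with $y_t=z_t$ gives the claim.

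**Part 3.** With the delay, $W_t$ and $z_t$ are both determined before $\zeta_t$. Hence the conditional mean of $\delta_{i,t}$ is $\langle\nabla\ell^i(\Theta_t),W_t\rangle$. Take $y_t=z_t$ in (10). Summing (13) with $s=0$, and using (7) and (12), gives

$$
\frac1T\sum_t\mathbb E\langle Y_t,W_t\rangle=\frac1T\sum_t\mathbb E\big[u^\top\delta_t+\tfrac12s_td_t\big]\le\frac2{\alpha T}+\frac\alpha2+\frac{8\nu}R .
$$

Let $e=\max\{(\nu^2/T)^{1/4},(\nu^2/R)^{1/3}\}$. We may assume $e\le1$. With $v=8/R$, $w=0$ and the choice (11), every term in (10) is $O(e)$. ∎

## B Effect of Finitely Many Newton–Schulz Steps

Proposition 1 uses exponentially small amplitudes. They can be avoided if the noise may depend on the past while remaining conditionally unbiased, as Zhou et al. (2026, Appendix A.4) allow. Here a Newton–Schulz step means $X\mapsto(3X-XX^\top X)/2$, started from $M_t/\|M_t\|_F$.

**Proposition 3.** *Let $m=2$, $\nu\ge1$, $\alpha\le1$ and $\Lambda=\min\{1,\nu\beta/\alpha,\nu/\gamma\}$. Suppose MOON computes $W_t$ with at least $C\log(2rT/(\mu\Lambda))$ Newton–Schulz steps, for a sufficiently large absolute constant $C$. Then there are objectives satisfying (1), and conditionally unbiased noise of Frobenius norm at most $\sigma$, for which $\frac1T\sum_t\mathbb E\,\mathcal G(\Theta_t)\gtrsim\Lambda$.*

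*Proof.* Use $\ell^i=f_i(\Theta_{11})$ from Appendix A.2, with the steering of Lemma 3. Then $\varepsilon\gtrsim\Lambda$. Put $a=1/(32T)$, $P=1/(2T)$ and $\zeta_0=0$, and take $a_t=a$ in (4).

At each step an independent alarm occurs with probability $P$. Up to and including the first alarm, the noise of task $i$ is

$$
\begin{cases}
\big(\zeta_tc_{i,t}-(1-\mu)a\zeta_{t-1}\big)J&\text{without an alarm},\\[2pt]
\frac{1-P}{P}(1-\mu)a\zeta_{t-1}J&\text{with an alarm}.
\end{cases}
$$

Afterwards there is no noise. The conditional mean of the noise is zero, and with probability at least $1/2$ no alarm occurs.

Before the first alarm, induction shows that the last block of $M_t$ is $\mu a\zeta_tJ$. The singular values of $M_t$ therefore do not depend on $\zeta_t$ or $h_t$, and $\|M_t\|_F\le1$.

The map $y\mapsto(3y-y^3)/2$ sends $[0,1]$ into itself, never decreases $y$ there, and multiplies each $y\le0.9$ by at least $1.09$. The assumed number of steps thus sends every singular value of size at least $\mu\min\{\varepsilon,a/r\}$ into $[0.9,1]$.

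It follows that $\langle J,W_t\rangle=w_t\zeta_t$ for some $w_t\in[0.9,1]$ known in advance, and the noise adds $w_th_t$ to the score gap. Dividing the $h_t$ of Appendix A.2 by $w_t$ produces the requested gap. The coefficient of $J$ has absolute value at most

$$\max\{5\nu/12+2a,\ 2Ta\}\le\nu/2,$$

so the noise is admissible.

It remains to check the trajectory when no alarm occurs. Inductively, each step moves $x_t$ forward by between $0.9\alpha$ and $\alpha$. The first $N/4$ iterates of stage $k$ then lie in $[kD,(k+\frac14)D]$, where $f_1'=f_2'=-\varepsilon$. By Lemma 3, these include all bad steps of the stage. Hence $F_t\le-\varepsilon$ and $(M_t)_{11}\le-\mu\varepsilon$, which continues the induction.

A stage lasts at most $N/0.9+1\le3N/2$ steps. The averaged measure is therefore at least $\varepsilon/6$ with probability at least $1/2$. ∎

## C Limitations

The matching bounds concern two tasks, constant hyperparameters and the averaged measure used by Zhou et al. (2026). They make no claim about the best iterate. The hard oracles are tailored to the horizon and the algorithm, so they do not describe typical minibatch noise or oracles with extra smoothness.

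A Newton–Schulz depth that stays fixed as $T$ grows is not covered. We also do not know whether the factor $\mu$ in the lower bound of Theorem 1 is necessary, or whether the term $R^{-1/3}$ for the delayed update is optimal.
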